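# How Much Can Commutativity Simplify Proofs of Parameterized Programs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farzan, Klumpp and Podelski represent a reduction of a parameterized program by giving each thread a sleep bit. They show that this can lower the *width* of Ashcroft invariants, that is, the number of thread quantifiers in a proof. We study how large this gain can be. Our main result is a lower bound for every finite-state program and every pairwise preference order: if the commutativity conditions do not read global variables, the width drops by at most a factor polynomial in the numbers of global states, local states and local transitions. The factor is linear in the number of global states, which is optimal. The restriction on the conditions is necessary. We construct finite-state programs that need width $2^{\Omega(n)}$ under every such instrumentation, but only width $2n+1$ once a single pair of statements may commute in a context. Finally, we give a three-statement integer program that has no Ashcroft invariant, although its lockstep reduction has one of width 1. The collapse at width 1 stated in earlier work therefore fails for general pairwise preference orders.

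## 1 Introduction

Many interleavings of a concurrent program differ only in the order of commuting steps. A *reduction* keeps enough interleavings to represent all the others, and it may have a simpler proof than the program itself [4, 6]. Farzan, Klumpp and Podelski [5] brought this idea to *parameterized programs*, in which any number of threads run the same template. Their *sleep instrumentation* turns a program $\mathcal P$ into a parameterized program $\mathcal P_{\mathit{sleep}}$ whose executions form a reduction of $\mathcal P$. It has two parameters, a preference order and a commutativity test.

Proofs in this setting have a natural measure of complexity. An *Ashcroft invariant* of width $k$ is an assertion about every $k$ distinct threads [10]. Write $w(\mathcal P)$ for the least width that proves $\mathcal P$ correct, and $w(\mathcal P)=\infty$ if there is none. It is shown in [5] that $w(\mathcal P_{\mathit{sleep}})\le w(\mathcal P)$, and that the width can drop from an arbitrarily large value to 2. In the examples given for this drop, a global variable counts threads, so the gain comes with a correspondingly large global state space.

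This leads to our question: "Can commutativity save much width when there are few global states?" The answer depends on whether the commutativity test reads the global state. We call a test *static* if it does not. Static tests include ordinary commutativity and semi-commutativity.

Let $G$, $L$ and $E$ be the sets of global states, local states and local transitions. Our bounds refer to these sets, and not to the length of the program text. We make the following contributions.

- We prove that, for every finite-state program, every pairwise preference order and every sound static test,
$$w(\mathcal P_{\mathit{sleep}})\ \ge\ \frac{w(\mathcal P)}{4\,|G|\,|E|\,|L|^2}.$$
More generally, $G$ may be infinite, and $|G|$ is then replaced by the number of global states that occur in the invariant. In this form, the bound is attained up to a constant factor by an example from [5] (Section 4).
- We show that contextual commutativity is exponentially stronger. Some programs with $n^{O(1)}$ states need width $\Omega(2^n/n^6)$ under every sound static test and every pairwise order. One commutativity condition, $\mathtt x=1$, lowers the width to $2n+1$ (Section 5).
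- We show that lockstep order and ordinary commutativity can lower the width from $\infty$ to 1. For finite $L$, the largest width that can be lowered to 1 is $\Theta(|L|)$ (Section 6).

## 2 Motivating Example

Fix a constant $T\ge1$. The following program $\mathcal P^{T\pm}$ appears in [5, 10]. Its global integer $\mathtt x$ is initially 0, and it asserts $\mathtt x\ne0$ at $\ell_1$.

```
ℓ0 → ℓ1:  assume x < T; x := x + 1
ℓ1 → ℓ0:  x := x - 1
```

The program can reach $\mathtt x=T$ with $T$ threads at $\ell_1$. An invariant of width at most $T$ must then also admit $\mathtt x=T$ with $T+1$ threads at $\ell_1$. From there, $T$ decrements violate the assertion. Hence $w(\mathcal P^{T\pm})\ge T+1$.

A decrement can always be moved in front of another thread's step. We may therefore put a thread at $\ell_1$ to sleep permanently when another thread increments. The instrumented program has the following invariant of width 2:

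- $0\le\mathtt x\le T$, and $\mathtt x\ge1$ if some thread is at $\ell_1$.
- If two threads are at $\ell_1$ and one is awake, then the other is asleep and $\mathtt x\ge2$.

An increment preserves it because all earlier threads at $\ell_1$ fall asleep. A decrement preserves it because only an awake thread can decrement.

Here $T+1$ global states buy a gain of about $T/2$. One might hope for an exponential gain by counting in binary and storing the digits in threads. Each waiting thread would then have to synchronize with the counter. Under a static test, this synchronization wakes all the other waiting threads, and the invariant must once more count them. Section 4 shows that no program avoids this obstacle. Section 5 avoids it with a contextual test.

## 3 Parameterized Programs and Sleep Instrumentation

We use the model of [5], written in terms of states.

**Programs.** A *global state* $g\in G$ is a valuation of the global variables. A *local state* $p\in L$ consists of a location and a valuation of the local variables. A *move* $e\in E$ is an edge of the thread template together with the local valuations before and after it. It has a source $\mathrm{src}(e)\in L$, a target $\mathrm{tgt}(e)\in L$, and a nonempty relation $[\![e]\!]\subseteq G\times G$. We assume $E\neq\emptyset$. If $L$ is finite, so is $E$. The program is *finite-state* if $G$ and $L$ are finite.

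A *configuration* consists of a global state and finitely many threads, each in a local state. In a step, one thread executes a move. The precondition gives sets $\mathrm{Init}(g)\subseteq L$, and the assertions give a set $\mathrm{Bad}\subseteq G\times L$. A configuration with global state $g$ is *initial* if all its threads are in $\mathrm{Init}(g)$. It is *bad* if some thread is in a state $p$ with $(g,p)\in\mathrm{Bad}$.

**Preference orders.** A *pairwise preference order* is given by a total preorder on locations, which we write as a rank function $\mathrm{rk}$. Threads have distinct integer IDs, chosen nondeterministically. Thread $j$ in state $p_j$ is *preferred* to thread $i$ in state $p_i$ if $(\mathrm{rk}(p_j),\mathit{id}_j)$ is lexicographically smaller than $(\mathrm{rk}(p_i),\mathit{id}_i)$.

**Commutativity tests.** A *test* is a predicate $\mathrm{comm}(g,p,e)$. It is *sound* if, whenever $\mathrm{comm}(g,p,e)$ holds and $\mathrm{src}(f)=p$,
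$$g\xrightarrow{e}\cdot\xrightarrow{f}g'\quad\text{implies}\quad g\xrightarrow{f}\cdot\xrightarrow{e}g'.$$
All tests in this paper are assumed sound. A test is *static* if it does not depend on $g$, and we then write $\mathrm{comm}(p,e)$. A static test may still read the local variables of both threads.

**Instrumentation.** In $\mathcal P_{\mathit{sleep}}$, every thread has a sleep bit and is initially awake. Only awake threads move. When thread $i$ executes $e$ from $g$, it stays awake, and every other thread $j$ is updated by
$$\mathit{sleep}_j:=(\mathit{sleep}_j\ \lor\ j\text{ is preferred to }i)\ \land\ \mathrm{comm}(g,p_j,e).\tag{1}$$
The right-hand side is evaluated before the step. It is monotone in $\mathit{sleep}_j$ and involves no third thread.

**Proofs.** A *$k$-view* of a configuration retains the global state and $k$ of the threads, with their IDs and sleep bits if these are present. For a set $V$ of $k$-views, let $[V]$ be the set of configurations with at least $k$ threads whose $k$-views all lie in $V$. We call $V$ an *invariant of width $k$* if $[V]$ contains all initial configurations with at least $k$ threads, is closed under steps, and contains no bad configuration. Smaller instances are covered by adding idle threads.

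These are the safe Ashcroft invariants, with no restriction on the assertion language. Our lower bounds therefore apply to every assertion language, and to both Horn clause encodings of [5].

## 4 A Lower Bound for Static Commutativity

**Theorem 4.1 (Static Bound).** *Let $\mathcal P$ have finitely many local states. Fix a pairwise preference order and a static test. If $\mathcal P_{\mathit{sleep}}$ has an invariant of width $k$ in which at most $N\ge1$ global states occur, then*
$$w(\mathcal P)\le 4kN\,|E|\,|L|^2 .$$

For a finite-state program we can take $N=|G|$, which gives the bound in the introduction.

**Example 4.2.** In $\mathcal P^{T\pm}$, let $\mathrm{rk}(\ell_1)<\mathrm{rk}(\ell_0)$, and let $\mathrm{comm}(p,e)$ hold exactly for $p=\ell_1$. The invariant of Section 2 has $k=2$ and $N=T+1$. The theorem gives $w(\mathcal P^{T\pm})\le64N$, and we know that $w(\mathcal P^{T\pm})\ge N$. The linear dependence on $N$ is thus optimal. This is the sense of optimality in the abstract: we count the global states that occur in the invariant.

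The proof compares two ways of adding threads to a configuration. If $w(\mathcal P)$ is large, an error can be reached by adding threads only to local states that already hold many. An invariant of $\mathcal P_{\mathit{sleep}}$ tolerates added threads wherever $k$ identical threads are awake and adjacent in the ID order. We turn an error of the first kind into one of the second.

### 4.1 Properties of the Instrumentation

**Lemma 4.3 (Order Suffices).** *For any test, if $\mathcal P_{\mathit{sleep}}$ has an invariant of width $k$, then it has one of width $k$ that depends on IDs only through their order.*

*Proof.* Let $V$ be an invariant. Put an ordered view into $V'$ if, for some $\delta$, it belongs to $V$ under every order-preserving assignment of IDs with gaps at least $\delta$.

An ordered configuration with $n\ge k$ threads lies in $[V']$ if and only if, for some $\delta$, all its ID assignments with gaps at least $\delta$ lie in $[V]$. For "only if", take the largest $\delta$ over its finitely many views. For "if", note that an assignment to a view with gaps at least $n\delta$ extends to the configuration with gaps at least $\delta$.

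Initial configurations, steps and bad configurations depend only on the order of the IDs. Hence $[V']$ inherits the three required properties from $[V]$. ∎

From now on, invariants of $\mathcal P_{\mathit{sleep}}$ have this form, and we allow rational IDs.

**Observation 4.4 (Cloning).** *Let $V$ be such an invariant, of width $k$. Suppose a configuration in $[V]$ has $k$ awake threads in state $p$ that are consecutive in the ID order. Inserting more awake threads in state $p$ immediately before them gives a configuration in $[V]$.*

Indeed, the insertion creates no new ordered $k$-view.

An *event* is the execution of a move by a thread. Consider a run of $\mathcal P$ whose threads have IDs, starting in an arbitrary configuration. We call it *reduced* if, with all threads initially awake and their bits updated by (1), no thread moves while asleep. Adding an idle thread to a reduced run leaves it reduced.

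**Lemma 4.5 (Insertion).** *Let the test be static. Let $\tau$ be a reduced run, and let $\tau\beta$ be a run in which $\beta$ is an event of thread $j$ from state $p$. Then $\tau=\tau'\tau''$, where:*

1. *$\tau'\beta\tau''$ is a reduced run with the same final global and local states as $\tau\beta$;*
2. *$\tau''$ has no event of $j$, and $\mathrm{comm}(p,e)$ holds for every move $e$ in $\tau''$.*

*Proof.* Let $\tau'$ be the longest prefix of $\tau$ after which $j$ is awake. If $\tau'=\tau$, we are done. Otherwise $j$ is asleep after every event of $\tau''$, which gives (2). Moreover, $j$ is preferred to the thread $i$ that executes the first event $\alpha$ of $\tau''$. By soundness, $\beta$ can be moved in front of $\tau''$ without changing the final states.

It remains to show that the new run is reduced. Thread $j$ is awake after $\tau'$. Thread $i$ is not preferred to $j$, so it is still awake after $\tau'\beta$. Every thread preferred to $j$ after $\tau'$ is also preferred to $i$. By (1), a thread other than $j$ that is asleep after $\tau'\beta\alpha$ is therefore asleep after $\tau'\alpha$. This implication persists through the rest of $\tau''$, because (1) is monotone and does not read the global state. ∎

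### 4.2 Pooled Runs

Fix a threshold $K\ge1$. A *pooled configuration* $(g,\Omega,\mu)$ consists of a global state, a set $\Omega\subseteq L$ of *pools*, and a finite multiset $\mu$ of *tokens* on $L\setminus\Omega$. A pool stands for an unlimited supply of threads. The initial pooled configurations are $(g,\mathrm{Init}(g),\emptyset)$ with $\mathrm{Init}(g)\ne\emptyset$. A pooled configuration is *bad* if $(g,p)\in\mathrm{Bad}$ for some $p$ that is a pool or holds a token.

A move $e$ changes $g$ according to $[\![e]\!]$. It consumes a token at its source unless the source is a pool, and it produces a token at its target unless the target is a pool. In addition, a state $p\notin\Omega$ can be *promoted*: it becomes a pool, and its tokens are deleted. There are two rules for promotion.

- **Count:** $\mu(p)\ge K$.
- **Cycle:** some move $e$ has $\mathrm{src}(e)\in\Omega$, $\mathrm{tgt}(e)=p$, and $(g,g)\in[\![e]\!]^c$ for some $1\le c\le N$.

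A *pooled error run* leads from an initial to a bad pooled configuration.

We say that $(g,\Omega',\mu')$ *dominates* $(g,\Omega,\mu)$ if $\Omega'\supseteq\Omega$ and $\mu'\ge\mu$ outside $\Omega'$. A dominating configuration can imitate any run with the same moves, by skipping the promotion of states that are already pools.

**Lemma 4.6.** *Let $L$ be finite. If no pooled error run uses only the count rule for its promotions, then $w(\mathcal P)\le K|L|$.*

*Proof.* Say that $(g,\Omega,\mu)$ *covers* a configuration that has global state $g$ and at most $\mu(p)$ threads in each $p\notin\Omega$. Let $U$ be the set of configurations covered by a pooled configuration that is reachable without the cycle rule. Then $U$ contains the initial configurations and no bad ones. It is closed under steps and under deleting threads.

Let $V$ consist of the members of $U$ with exactly $K|L|$ threads. Every member of $U$ with at least $K|L|$ threads lies in $[V]$. Conversely, let $\gamma\in[V]$. Choose a view of $\gamma$ that contains, for each local state, either all threads in that state or at least $K$ of them. This view is covered by a reachable pooled configuration. Promoting every state with at least $K$ tokens yields one that covers $\gamma$. Thus $\gamma\in U$, and $V$ is an invariant. ∎

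For the rest of this section, assume the hypotheses of Theorem 4.1. Let $H$ be the set of global states that occur in the given invariant. Add $(G\setminus H)\times L$ to $\mathrm{Bad}$. The invariant remains safe, and it suffices to prove the theorem for this stronger specification. Let $V$ be the invariant obtained from Lemma 4.3, and set
$$M=N\,|E|\,|L|,\qquad K=4kM.$$
By Lemma 4.6, it suffices to show that there is no pooled error run. Suppose there is one. Among all pooled error runs, with both rules allowed, fix one with the fewest moves. Let $\Omega_0$ be its initial set of pools.

The promotions divide this run into at most $|L|$ *segments*. A *departure* is an event whose source is a pool at that time. Fix which token each other event consumes. The events then split into *strands*. A strand starts with a departure and follows its token until the token enters a pool, the token is deleted, or the run ends. The source of the departure is the strand's *origin*.

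Within a segment, let $\prec$ be the transitive closure of the following relation. An event $\alpha$ with move $e$ is related to a later event $\beta$ with source $p$ if they belong to the same strand or $\mathrm{comm}(p,e)$ fails.

**Lemma 4.7 (Few Concurrent Departures).** *No segment contains $N+1$ pairwise $\prec$-incomparable departures with the same move.*

*Proof.* Any linear extension of $\prec$ can be obtained from the segment by swapping adjacent incomparable events that are still in their original order. By soundness, each swap preserves the global state at the end of the pair. Each strand keeps its order, so the required tokens remain available. Every linear extension therefore gives another pooled error run with the fewest moves.

Suppose $A$ is a set of $N+1$ incomparable departures with move $e$. List first the events strictly below some member of $A$, then $A$, and then the rest. This gives a linear extension in which $A$ is consecutive.

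By minimality, no configuration that precedes a move is bad. The $N+1$ global states before the events of $A$ thus lie in $H$, and two of them coincide. Between them lies a cycle $e^c$ with $1\le c\le N$. Delete these $c$ events, and promote $\mathrm{tgt}(e)$ by the cycle rule if it is not yet a pool. The result dominates the configuration after the deleted events. Imitating the rest of the run gives a pooled error run with fewer moves, a contradiction. ∎

Call a departure a *leader* if its source is not in $\Omega_0$ and it is $\prec$-minimal among the departures of its segment with the same move. For a promoted state $p$, let $\lambda_p$ be the number of leaders with source $p$. Lemma 4.7 gives
$$\sum_p\lambda_p\le M.\tag{2}$$
Every other departure from $p$ is $\prec$-above a leader from $p$. We call a strand *ordinary* if its departure is not a leader.

### 4.3 From Pooled Runs to Reduced Runs

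We would like to create the threads of each pool by Observation 4.4. The difficulty is that reduction may move their first steps in front of the arrival of the $k$ threads they copy. We prevent this by letting existing threads that arrive late execute the leaders.

*Proof of Theorem 4.1.* We derive a contradiction from the fixed pooled error run in three steps.

**Step 1: Reserving groups.** A *group* is a set of $k$ ordinary strands with the same origin. We arrange that every promoted state $p$ owns $\lambda_p+1$ groups whose strands have ended in $p$ by the time of its promotion. All these groups will be disjoint.

If $q$ is promoted by the cycle rule with move $e$, call $q$ a *child* of $\mathrm{src}(e)$. This defines a forest, since a parent becomes a pool before its children do. For promoted $p$, put
$$b_p=\lambda_p+1+\sum_{q\text{ child of }p}(b_q+N).$$
By (2), $b_p\le M+|L|+N|L|\le3M$. In the order of promotion, we supply each $p$ with at least $b_p$ groups. It keeps $\lambda_p+1$ of them and holds the rest for its children.

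Suppose $p$ is promoted by the count rule. At least $K$ strands end in $p$ at that point, and at most $M$ of them are not ordinary. Grouping the others by origin leaves at most $(k-1)|L|$ strands unused. Since
$$K-M-(k-1)|L|\ge3kM,$$
we obtain at least $b_p$ groups.

Suppose $p$ is promoted by the cycle rule with $e^c$. Let $b$ be the least multiple of $c$ with $b\ge b_p$, so that $b\le b_p+N$. Take $b$ groups from the parent of $p$. If the parent is in $\Omega_0$, instead create $b$ groups of new, empty ordinary strands with that origin. Just before the promotion, extend each of these $bk$ strands by the move $e$. As $c$ divides $bk$, this can be done so that the global state returns to its previous value. The terms "departure" and "leader", and the order $\prec$, continue to refer to the original events only.

Let $\rho$ be the resulting sequence of events. Every strand in a group owned by $p$ is nonempty. We call its last event its *arrival*. In $\rho$, these arrivals precede all departures from $p$.

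**Step 2: Building a reduced run.** We process $\rho$ from left to right. We assign each event to a thread and insert it into a reduced run $\tau$ by Lemma 4.5.

The start configuration has the initial global state of the pooled run and $k$ idle threads in each state of $\Omega_0$. Each ordinary strand gets its own thread. When first needed, this thread is added to the start configuration, in the strand's origin. If that origin is a promoted state $p$, we call the thread a *$p$-clone*.

To assign IDs, we give each pool $o$ an open interval $J_o$ of rationals. The states in $\Omega_0$ get pairwise disjoint intervals. Once $J_o$ is known, choose pairwise disjoint open subintervals of it: one for each group with origin $o$, and one for each remaining thread that starts in $o$. Threads receive distinct IDs in the upper half of their subinterval.

When we reach the promotion of $p$, all arrivals of its $\lambda_p+1$ groups are already in $\tau$. In each group, mark the member whose arrival comes last in $\tau$.

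- The group whose marked member arrives first is the *anchor* of $p$. We let $J_p$ be the lower half of the anchor's subinterval.
- The other $\lambda_p$ marked members are the *spares* of $p$. Each strand that begins with a leader from $p$ is executed by a different spare.

These assignments are well defined. Strands with origin $p$ begin after $J_p$ has been chosen. Each spare waits in $p$ until it is needed. A strand begun by a leader belongs to no group, so no spare is used again. The threads of an anchor never move after their arrival.

Let $\tau$ now denote the final run. Insertion preserves the relative order of the events already present. By part (2) of Lemma 4.5, $\tau$ also respects $\prec$ and the order of each thread's events. We obtain the following property.

> $(*)$ In $\tau$, all members of the anchor of $p$ arrive before any $p$-clone moves.

Indeed, the first event of a $p$-clone is a departure from $p$ that is not a leader, so it follows a leader from $p$. That leader follows the arrival of the spare that executes it. The spare's arrival follows all arrivals of the anchor.

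**Step 3: Replaying the run inside the invariant.** Keep only the threads that start in $\Omega_0$. They form an initial configuration with at least $k$ threads, which lies in $[V]$. Replay $\tau$ in $\mathcal P_{\mathit{sleep}}$ from there. For each promoted $p$, add all $p$-clones, awake, just before the first of them moves.

We show by induction that the current configuration lies in $[V]$, and that every thread asleep in it is also asleep at the same point of $\tau$. Steps preserve both properties, because $\tau$ is reduced and (1) is monotone. It remains to justify the addition of the $p$-clones. Let $z$ be the $p$-clone that is about to move. By $(*)$, the $k$ threads of the anchor of $p$ are present and in state $p$.

*The anchor is awake.* Let $y$ be one of its threads. In $\tau$, it is awake just after its arrival. Since then, $y$ and $z$ have both remained in $p$, and $\mathit{id}_z<\mathit{id}_y$. So whenever $y$ was preferred to the moving thread, $z$ was too. By (1), $\mathit{sleep}_y$ implies $\mathit{sleep}_z$ throughout this period. As $z$ is about to move, $y$ is awake in $\tau$, and hence in the replay.

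*The anchor is consecutive.* By the nesting of the intervals, every other thread with an ID in the anchor's subinterval has its ID in $J_p$. Such a thread is either a $p$-clone, or a $q$-clone for some $q$ whose anchor has its IDs in $J_p$. By $(*)$, the $q$-clones are added only after the anchor of $q$ is present. The first threads with IDs in $J_p$ to be added are therefore the $p$-clones. So the anchor is currently consecutive, and the $p$-clones are inserted immediately before it.

Observation 4.4 now applies, which completes the induction.

The replay ends in the final global state of the pooled run. Every local state that holds a token at the end of that run contains the thread of the token's strand. Every pool contains an idle thread or an anchor. The final configuration is thus bad and lies in $[V]$, a contradiction. ∎

## 5 Contextual Commutativity Is Exponentially Stronger

We now carry out the counting idea of Section 2. For $n\ge1$ and $B\ge2$, the program $\mathcal Q_{n,B}$ contains two counters in base $B$, each stored in $n$ threads. A *producer* counter admits at most $B^n$ threads to a waiting location. Waiting threads report to a *consumer* counter through a buffer of capacity two. The specification fails if $B^n+1$ reports are made.

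The global variables are
$$\mathtt r\in\{0,\dots,2n\},\quad \mathtt u\in\{\bot,0,\dots,n\},\quad \mathtt x\in\{0,1,2\},\quad \mathtt d\in\{0,\dots,n\}.$$
Initially $\mathtt u=n$ and the others are 0. Each thread has a local variable $\mathtt a\in\{0,\dots,B-1\}$, initially 0. The locations are $\mathit{init}$, $\mathit{wait}$, $\mathit{done}$, and the *digit locations* $A_0,\dots,A_{n-1},D_0,\dots,D_{n-1}$, numbered from 0 to $2n-1$. The atomic statements are as follows, for $0\le t<2n$ and $0\le i<n$.

| Name | Edge | Statement |
|---|---|---|
| $\mathsf{recruit}_t$ | $\mathit{init}\to$ digit location $t$ | `assume r=t; r:=t+1; a:=0` |
| $\mathsf{spend}_i$ | $A_i\to A_i$ | `assume u=⊥ ∧ a>0; a:=a-1; u:=i` |
| $\mathsf{fill}_i$ | $A_i\to A_i$ | `assume u=i+1; a:=B-1; u:=i` |
| $\mathsf{get}$ | $\mathit{init}\to\mathit{wait}$ | `assume r=2n ∧ u=0; u:=⊥` |
| $\mathsf{put}$ | $\mathit{wait}\to\mathit{done}$ | `assume x<2; x:=x+1` |
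| $\mathsf{add}_0$ | $D_0\to D_0$ | `assume d=0 ∧ x>0; x:=x-1; inc(0)` |
| $\mathsf{add}_i$, $i>0$ | $D_i\to D_i$ | `assume d=i; inc(i)` |

Here `inc(i)` abbreviates `if a<B-1 then (a:=a+1; d:=0) else (a:=0; d:=i+1)`. Every location asserts $\lnot(\mathtt d=n\land\mathtt x>0)$. We have $|G|=O(n^3)$ and $|L|,|E|=O(nB)$.

We use three commutativity facts. In each case, both orders of execution have the same semantics.

1. Statements that access disjoint global variables commute.
2. The statement $\mathsf{put}$ commutes with itself.
3. The statements $\mathsf{put}$ and $\mathsf{add}_0$ commute in the context $\mathtt x=1$.

Let $\mathrm{comm}(g,p,e)$ hold if these facts show that, in $g$, the statement of $e$ commutes with every statement leaving the location of $p$. Give rank 0 to the locations $D_i$, rank 1 to $\mathit{wait}$, and rank 2 to all others.

**Theorem 5.1 (Contextual Gap).** *We have $w(\mathcal Q_{n,B})>B^n$. With the test and order above, the sleep-instrumented program has an invariant of width $2n+1$.*

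*Proof.* For the lower bound, recruit all digits and execute $\mathsf{fill}_{n-1},\dots,\mathsf{fill}_0,\mathsf{get}$. The producer's digits now represent $B^n-1$. While this number is positive, execute $\mathsf{spend}_i,\mathsf{fill}_{i-1},\dots,\mathsf{fill}_0,\mathsf{get}$, where $i$ is the position of the lowest nonzero digit. Each round decreases the number by one. We reach a configuration with $B^n$ identical waiting threads, in which $\mathtt x$, $\mathtt d$ and all consumer digits are 0.

For $k\le B^n$, one more waiting thread creates no new $k$-view. Every invariant of width $k$ therefore admits the enlarged configuration. From it, let $B^n$ threads execute $\mathsf{put}$ one at a time, and let the consumer complete an increment after each. The last increment sets $\mathtt d=n$. The remaining thread then executes $\mathsf{put}$ and violates the assertion.

For the upper bound, define the *weight* of an instrumented configuration as the sum of the following nonnegative terms:

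- $\mathtt a\cdot B^i$ for each thread at $A_i$ or $D_i$;
- 1 for each awake thread at $\mathit{wait}$;
- $\mathtt x$;
- $B^{\mathtt u}$ if $\mathtt u\ne\bot$, and $B^{\mathtt d}$ if $\mathtt d>0$.

Consider the conjunction of five conditions.

- **(I1)** Digit location $t$ holds at most one thread, and none if $\mathtt r\le t$.
- **(I2)** If $\mathtt r<2n$, then $\mathtt x=0$ and no thread is waiting.
- **(I3)** At most one waiting thread is awake.
- **(I4)** If $\mathtt x=2$, then all threads at the locations $D_i$ are asleep.
- **(I5)** The weight is at most $B^n$.

They hold initially. They exclude bad configurations, whose weight is at least $B^n+1$. Consider a step from a configuration that satisfies them. The guards preserve (I1) and (I2).

*The step wakes no waiting thread.* Only $\mathsf{add}_0$ could do so, since every other statement always commutes with $\mathsf{put}$. But $\mathsf{add}_0$ requires $\mathtt x>0$ by its guard, and $\mathtt x\ne2$ by (I4). It therefore runs only when $\mathtt x=1$, where it commutes with $\mathsf{put}$.

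Only $\mathsf{get}$ creates a waiting thread. It has rank 2 and commutes with $\mathsf{put}$, so it puts all earlier waiting threads to sleep. This proves (I3).

For (I4), suppose $\mathtt x=2$ after the step. If the step is $\mathsf{put}$, then $\mathtt x=1$ held before it. All threads at the $D_i$ are preferred to the moving thread and pass the test, so they fall asleep. Otherwise $\mathtt x=2$ held before the step. By (I2) and (I4), the step is then $\mathsf{spend}_i$, $\mathsf{fill}_i$ or $\mathsf{get}$. These commute with every $\mathsf{add}_j$, so the consumer stays asleep.

For (I5), we check that no statement increases the weight. Recruiting adds a zero digit. The statement $\mathsf{spend}_i$ transfers $B^i$ from a digit to $\mathtt u$. The statement $\mathsf{fill}_i$ removes $(B-1)B^i$ from $\mathtt u$ and adds at most that much to a digit. The statements $\mathsf{get}$ and $\mathsf{put}$ each transfer one unit. Finally, $\mathsf{add}_i$ takes $B^i$ from $\mathtt x$ or $\mathtt d$. It either adds this to its digit, or combines it with the digit's weight $(B-1)B^i$ into a carry of weight $B^{i+1}$.

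It remains to bound the width. All five conditions are preserved by deleting threads. A violation of (I1)–(I4) is witnessed by at most two threads. If (I1)–(I4) hold, at most $2n+1$ threads have nonzero weight. Hence a configuration with at least $2n+1$ threads satisfies (I1)–(I5) exactly when all its $(2n+1)$-views do. ∎

**Corollary 5.2 (Separation).** *Under every static test and every pairwise preference order, the sleep instrumentation of $\mathcal Q_{n,2}$ needs width $\Omega(2^n/n^6)$. With one contextual condition, width $2n+1$ suffices.*

*Proof.* Combine Theorems 4.1 and 5.1, using $|G||E||L|^2=O(n^6)$. ∎

Fixing $n$ and letting $B$ grow gives a further consequence. For contextual tests, Theorem 4.1 fails with any bound of the form $f(k,N)\cdot(|E||L|)^c$, where $f$ is arbitrary and $c$ is an absolute constant.

## 6 Reductions at Width 1

The proposition "Collapse at width 1" in [5, Section 6.3] states that $w(\mathcal P_{\mathit{sleep}})=1$ implies $w(\mathcal P)=1$. This is true when all locations have the same rank. In that case, a step by the thread with the least ID puts nobody to sleep. By Lemma 4.3, the awake views therefore form an invariant of $\mathcal P$.

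For general pairwise orders, the implication fails. Let $\mathcal R$ have global integers $\mathtt m,\mathtt y$ with precondition $0\le\mathtt m\le\mathtt y$, and an unconstrained local integer $\mathtt v$. It asserts $\mathtt y\ge0$ at $\ell_2$.

```
ℓ0 → ℓ1:  assume m ≥ 0 ∧ v ≠ m
ℓ1 → ℓ2:  assume y = v; y := y - 1
ℓ2 → ℓ3:  m := -1
```

The counter $\mathtt y$ cannot fall below the initial value of $\mathtt m$, but the third statement erases that value.

**Theorem 6.1 (No Collapse).** *We have $w(\mathcal R)=\infty$. Under ordinary commutativity and the lockstep order $\mathrm{rk}(\ell_i)=i$, we have $w(\mathcal R_{\mathit{sleep}})=1$.*

*Proof.* Fix $k\ge1$ and $j\in\{0,\dots,k\}$. Start with $\mathtt m=j$, $\mathtt y=k+1$, and one thread for each value of $\mathtt v$ in $\{0,\dots,k+1\}\setminus\{j\}$. Move all threads to $\ell_1$, and then move the thread with value $k+1$ to $\ell_3$. Now $\mathtt m=-1$ and $\mathtt y=k$, and the threads at $\ell_1$ have the values $\{0,\dots,k\}\setminus\{j\}$.

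Consider the configuration with $\mathtt m=-1$, $\mathtt y=k$, and threads with all the values $0,\dots,k$ at $\ell_1$. Each of its $k$-views is reached for some $j$, so every invariant of width $k$ admits it. Running these threads in decreasing order of $\mathtt v$ leads to $\mathtt y=-1$. Hence no such invariant exists.

For $\mathcal R_{\mathit{sleep}}$, take
$$\forall i.\ \ \mathtt y\ge0\ \land\ \mathtt y\ge\mathtt m\ \land\ \big(\mathit{pc}_i=\ell_1\to(\mathtt m\ge0\land\mathtt v_i\ne\mathtt m)\lor(\mathtt m<0\land\mathit{sleep}_i)\big).$$
This holds initially and implies the assertion. The first two statements can run only when $\mathtt m\ge0$, where the formula ignores sleep bits. The first establishes $\mathtt v_i\ne\mathtt m$. Before the second, $\mathtt y=\mathtt v_i\ne\mathtt m$ gives $\mathtt y>\mathtt m\ge0$, so the decrement preserves the formula. The third statement commutes with the second and has a higher rank, so it puts every thread at $\ell_1$ to sleep. ∎

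An infinite gap at width 1 requires infinitely many local states.

**Theorem 6.2 (The Gap at Width 1).** *Let $L$ be finite. For every pairwise preference order and every test, static or not, $w(\mathcal P_{\mathit{sleep}})=1$ implies $w(\mathcal P)\le|L|$. There are programs with arbitrarily large finite $L$ for which $w(\mathcal P_{\mathit{sleep}})=1$ and $w(\mathcal P)\ge|L|/4-1$.*

*Proof.* For the second claim, restrict $\mathtt v$ in $\mathcal R$ to $\{0,\dots,n\}$. Then $|L|=4(n+1)$, and the preceding proof excludes every width $k<n$.

For the first claim, let $V$ be an invariant of width 1 for $\mathcal P_{\mathit{sleep}}$. By Lemma 4.3, we may assume it ignores IDs. Suppose $w(\mathcal P)>|L|$. Lemma 4.6 with $K=1$ gives a path $g_0\xrightarrow{e_1}\cdots\xrightarrow{e_t}g_t$ with the following properties. Writing
$$\Omega_h=\mathrm{Init}(g_0)\cup\{\mathrm{tgt}(e_1),\dots,\mathrm{tgt}(e_h)\},$$
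we have $\mathrm{src}(e_h)\in\Omega_{h-1}$ for all $h$, and $(g_t,p)\in\mathrm{Bad}$ for some $p\in\Omega_t$. Among such paths of length $t$, choose one whose sequence of source ranks is lexicographically least.

Define bits $s_h(p)$ for $p\in\Omega_h$. The bit is 0 for the first $h$ with $p\in\Omega_h$. Afterwards,
$$s_h(p)=\big(s_{h-1}(p)\lor\mathrm{rk}(p)<\mathrm{rk}(\mathrm{src}(e_h))\big)\land\mathrm{comm}(g_{h-1},p,e_h).$$

We claim that $s_{h-1}(p)=0$ for $p=\mathrm{src}(e_h)$. Otherwise, let $e_j$ be the last move before $e_h$ that changed this bit from 0 to 1. Then $p\in\Omega_{j-1}$, $\mathrm{rk}(p)<\mathrm{rk}(\mathrm{src}(e_j))$, and $\mathrm{comm}(g_{i-1},p,e_i)$ holds for $j\le i<h$. By soundness, we can move $e_h$ in front of $e_j$. All sources remain available, and $g_t$ and $\Omega_t$ are unchanged. The sequence of ranks becomes smaller, a contradiction.

We now show by induction that $(g_h,p,s_h(p))\in V$ for all $p\in\Omega_h$. For $h=0$, these views are initial. For the step, take one thread in each $p\in\Omega_{h-1}$, with sleep bit $s_{h-1}(p)$. Add an awake thread in $\mathrm{src}(e_h)$ with the least ID. By the claim, this configuration lies in $[V]$. Letting the added thread execute $e_h$ produces all the required views. For $h=t$ we obtain a bad view in $V$, a contradiction. ∎

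## 7 Related Work

### 7.1 Parameterized Program Verification

Hoenicke, Majumdar and Podelski [10] study the width hierarchy without reductions and show that it is strict. Our semantic treatment of invariants follows view abstraction [1]. The count rule is the threshold abstraction of Expand, Enlarge and Check [8], and Lemma 4.6 restates that abstraction in terms of views. The cycle rule is a special case of Karp–Miller acceleration [11].

For correct finite-state programs, Rackoff's bound on covering runs [14] gives a doubly exponential bound on the width. That bound takes no account of reductions. Theorem 4.1 gives a polynomial bound whenever a static instrumentation has an invariant of polynomial width.

### 7.2 Commutativity for Proof Simplification

Sleep sets come from partial order reduction [9], and conditional independence goes back to Katz and Peled [12]. Dependence orders and lexicographic normal forms are standard in trace theory [2]. Lemma 4.5 adapts the usual normalization argument to the update (1).

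The closest work is [5], from which we take the model, the instrumentation and the example of Section 2. It shows that Ashcroft invariants cannot always describe the reachable configurations of a reduction exactly. That result does not bound the width needed for safety, which is the subject of Theorem 4.1.

Farzan and Vandikas [6] use contexts to align increments with decrements, and our buffer builds on that idea. Their example concerns the arithmetic needed in a proof for two threads. Corollary 5.2 concerns finite-state programs, bounds the number of quantifiers, and holds for every assertion language.

Recent work studies the complexity of checking that a reduction is sound [3], and reductions for structured programs [7] and concurrent objects [13]. We know of no earlier quantitative limit on the width that sleep instrumentation can save.

## 8 Conclusion and Future Work

On finite-state programs, sleep instrumentation with a static test lowers the width by at most a polynomial factor, whichever pairwise order is chosen. A test that reads the global state can lower it exponentially. Orders that depend on locations can help even at width 1.

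Two quantitative questions remain open. We have not shown that the factor $|E||L|^2$ or the product $kN$ in Theorem 4.1 is necessary. We also do not know whether a contextual test can lower a doubly exponential width to a polynomial one.

## References

1. P. A. Abdulla, F. Haziza, L. Holík. All for the Price of Few. VMCAI 2013.
2. V. Diekert, G. Rozenberg (eds.). *The Book of Traces*. World Scientific, 1995.
3. C. Enea, A. Farzan, D. Klumpp. On the Complexity of Checking Soundness of Natural Reductions. arXiv:2605.13780, 2026.
4. A. Farzan, D. Klumpp, A. Podelski. Sound Sequentialization for Concurrent Program Verification. PLDI 2022.
5. A. Farzan, D. Klumpp, A. Podelski. Commutativity Simplifies Proofs of Parameterized Programs. POPL 2024. arXiv:2311.02673.
6. A. Farzan, A. Vandikas. Reductions for Safety Proofs. POPL 2020. arXiv:1910.14619.
7. N. Gangamreddypalli, C. Enea, S. Qadeer. Reduction for Structured Concurrent Programs. arXiv:2601.13341, 2026.
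8. G. Geeraerts, J.-F. Raskin, L. Van Begin. Expand, Enlarge and Check: New Algorithms for the Coverability Problem of WSTS. *J. Comput. Syst. Sci.* 72(1), 2006.
9. P. Godefroid. *Partial-Order Methods for the Verification of Concurrent Systems*. LNCS 1032, 1996.
10. J. Hoenicke, R. Majumdar, A. Podelski. Thread Modularity at Many Levels: A Pearl in Compositional Verification. POPL 2017.
11. R. M. Karp, R. E. Miller. Parallel Program Schemata. *J. Comput. Syst. Sci.* 3(2), 1969.
12. S. Katz, D. Peled. Defining Conditional Independence Using Collapses. *Theor. Comput. Sci.* 101(2), 1992.
13. M. Nicola, C. Enea, E. Koskinen. Automating Induction-Reduction for Concurrent Object Proofs. arXiv:2612.00280, 2026.
14. C. Rackoff. The Covering and Boundedness Problems for Vector Addition Systems. *Theor. Comput. Sci.* 6, 1978.
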